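\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LFM}{\mathcal{L}_{\mathrm{FM}}}
\newcommand{\LDB}{\mathcal{L}_{\mathrm{DB}}}

\title{The Convergence Rate of Flow Matching in GFlowNets:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading result of Yu's study of Generative Flow Networks (GFlowNets) states that stochastic gradient descent on the Flow Matching loss, with learning rate $\eta_0/\sqrt t$, reaches a squared gradient norm of order $1/\sqrt T$ within $T$ steps. As printed, the statement is false, and no change of constant repairs it: one four-parameter model satisfies all its hypotheses and loses a factor $\log T$ for infinitely many $T$. We prove the claimed rate under one added condition, namely that the model can rescale all flows together. Tabular models and networks with a trainable output bias have this property. The proof uses one pigeonhole step and one derivative. The same pigeonhole step gives the printed constant for exact gradient descent with small steps, the sharp rate $\log T/\sqrt T$ under the original hypotheses, and Yu's rate for Detailed Balance.
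\end{abstract}

\section{Introduction}
A GFlowNet~\cite{bengio2021,bengio2023} builds an object, such as a molecule or a graph, by a sequence of random choices. Its purpose is to produce each object with probability proportional to a reward. Training penalizes violations of flow conservation, usually by stochastic gradient descent (SGD), and it is natural to ask how quickly this process converges.

Several works address the question. Yu~\cite{yu} states rates for the Flow Matching (FM) and Detailed Balance (DB) objectives. Hu et al.~\cite{hu} treat the different, log-ratio objectives, and control the loss by its gradient under a conditioning assumption on a Fisher matrix. Brunswic~\cite{brunswic} proves convergence with a frozen backward policy. For a general smooth objective, the weighted-sum argument of Ghadimi and Lan~\cite{gl} gives $\mathcal O(\log T/\sqrt T)$ at learning rate $\eta_0/\sqrt t$. The result closest to ours is due to Wang, Magn\'usson and Johansson~\cite[Theorem~3.5]{wmj}. They remove the logarithm by weighting iterates with inverse learning rates, assuming bounded variance, small steps and an objective that is bounded above.

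We take the FM rate~\cite[Theorem~2]{yu}, the first result in that paper's Main Theory, as its main theorem. It assumes no upper bound on the loss, yet it has no logarithm. Its proof follows the weighted-sum argument and then absorbs $\ln T$ into a constant. We show that this gap cannot be closed, so \emph{the theorem cannot be proved exactly as printed}.

We give a short proof of a corrected statement with the same rate, schedule and error measure. It rests on two observations. First, a nonnegative loss cannot fall by much at every step of the second half of training, and a step where it falls little has a small gradient. Second, differentiating along a common rescaling of the flows bounds the FM loss by its own gradient. The proof needs no weighted average, no estimate of a series and no passage to large $T$. It also derives the loss bound that is assumed in~\cite{wmj}. Discarding the early iterates is a known device~\cite{nemirovski,rss}, and the derivative is Euler's identity for homogeneous functions. Our contributions are their combination for FM and the counterexample, which is independent of the convergence proof.

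\section{Preliminary}
\begin{definition}[Flow Network]
Let $(S,E)$ be a finite directed acyclic graph with a unique source $s_0$. Its sinks are the terminal states, and a trajectory is a path from $s_0$ to a sink. The reward $R$ is positive on terminal states and zero elsewhere, and $Z=\sum_sR(s)$. For edge weights $F\ge0$, the residual at $s\ne s_0$ is
\[
r_s=\sum_{s':(s',s)\in E}F(s'\to s)-\sum_{s':(s,s')\in E}F(s\to s')-R(s).
\]
We call $F$ an exact flow if every residual vanishes.
\end{definition}

\begin{definition}[Objectives]
Let $F_\theta(e)=\exp W_\theta(e)$, with $W_\theta$ differentiable in $\theta\in\R^d$. For a fixed sampling distribution $\rho$ on states or edges, and a fixed backward policy $P_B$, put
\[
\LFM(\theta)=\E_{s\sim\rho}\big[r_s(\theta)^2\big],\qquad
\LDB(\theta)=\E_{(s,s')\sim\rho}\bigg[\Big(\frac{F_\theta(s\to s')}{F_\theta(s')P_B(s|s')}-1\Big)^2\bigg],
\]
where $F_\theta(s')$ is the flow through $s'$.
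\end{definition}

The FM formula displayed in~\cite{yu} has no reward term. Theorems~\ref{thm:fm} and~\ref{thm:lower} also hold for that formula: set $R=0$ in the residual.

For either loss $\cL$, training starts at a fixed $\theta_1$ and follows $\theta_{t+1}=\theta_t-\eta_tg_t$. Write
\[
\Delta_t=\E\,\cL(\theta_t)-\inf\cL,\qquad
M_T=\E\Big[\min_{1\le t\le T}\|\nabla\cL(\theta_t)\|^2\Big].
\]
The claim of~\cite[Theorem~2]{yu} is that, if $W_\theta$ is Lipschitz, $\|\nabla\LFM\|\le G$ and $\eta_t=\eta_0/\sqrt t$, then
\begin{equation}\label{eq:claim}
M_T\le\Big(\frac{2\Delta_1}{\eta_0}+\frac{\eta_0G^2}{2}\Big)\frac1{\sqrt T}.
\end{equation}
Its proof invokes smoothness of the loss and unbiased gradients with bounded second moment. We need these only along the run.

\begin{assumption}[Smoothness]\label{as:smooth}
Almost surely, $\nabla\cL$ is $\beta$-Lipschitz on each segment $[\theta_t,\theta_{t+1}]$.
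\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:grad}
For every $t$, $\E[g_t\mid\theta_t]=\nabla\cL(\theta_t)$ and $\E\|g_t\|^2\le G^2$.
\end{assumption}

\section{Main Theory}
We first state the corrected convergence rates. We then show that the FM rate fails without a correction. Finally, we give a short argument for the sample complexity bound of~\cite{yu} in the case of exact rewards.

\subsection{Convergence Analysis}
All our upper bounds on $M_T$ come from selecting a single step. The proofs are in Appendix~\ref{app:conv}.

\begin{proposition}[One Good Step]\label{prop:step}
Let $\cL\ge0$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:grad}, and let $\eta_t>0$ be nonincreasing. For $T\ge1$ and $m=\lceil T/2\rceil$,
\begin{equation}\label{eq:step}
M_T\le\frac{2\Delta_m}{T\eta_T}+\frac{\beta G^2\eta_m}{2}.
\end{equation}
\end{proposition}

It remains to bound the expected loss at the midpoint. The following condition, which is our addition to the hypotheses of~\cite{yu}, does this.

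\begin{assumption}[Trainable Scale]\label{as:scale}
There is $u\in\R^d$ such that $W_{\theta+cu}(e)=W_\theta(e)+c$ for all $\theta$, $e$ and $c\in\R$.
\end{assumption}

If $W_\theta$ is a network with a trainable scalar output bias, then $u$ is the unit vector of that bias. For a table of log-flows, $u$ is the all-ones vector.

\begin{theorem}[Corrected Rate for FM]\label{thm:fm}
Let $\LFM$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:grad}, and let $\eta_t=\eta_0/\sqrt t$ with $\eta_0>0$. The following hold for every $T\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:scale},
\[
M_T\le\bigg(\frac{2\big(\|u\|G+\E_\rho[R^2]\big)}{\eta_0}+\frac{\beta\eta_0G^2}{\sqrt2}\bigg)\frac1{\sqrt T}.
\]
\item[(b)] If $g_t=\nabla\LFM(\theta_t)$ and $\eta_0\le1/\beta$, then $M_T\le2\Delta_1/(\eta_0\sqrt T)$. In particular, \eqref{eq:claim} holds.
\item[(c)] With no further assumption,
\[
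M_T\le\Big(\frac{2\Delta_1}{\eta_0}+\beta\eta_0G^2(2+\ln T)\Big)\frac1{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

Any uniform bound on $\Delta_m$ can replace Assumption~\ref{as:scale}. For example, the rate $1/\sqrt T$ also holds when the log-flows are bounded above.

Under Assumption~\ref{as:scale} the loss typically grows like $e^{2c}$ along $\theta+cu$. It therefore matters that Assumptions~\ref{as:smooth} and~\ref{as:grad} concern the run and not all of $\R^d$. In the tabular case all three assumptions can be verified.

\begin{proposition}[Tabular Models]\label{prop:tab}
Let $W_\theta(e)=\theta_e$ and $g_t=\nabla r_{s_t}^2(\theta_t)$, with independent states $s_t\sim\rho$. For every $\theta_1$ there are $\bar\eta,\beta,G>0$ such that Assumptions~\ref{as:smooth}--\ref{as:scale} hold whenever $0<\eta_t\le\bar\eta$ for all $t$.
\end{proposition}

Proposition~\ref{prop:step} applies equally to DB.

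\begin{theorem}[Rates for DB]\label{thm:db}
Let $\LDB$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:grad}. If $\eta_t=\eta_0t^{-2/3}$, then
\[
M_T\le\big(2\Delta_1/\eta_0+5\beta\eta_0G^2\big)\,T^{-1/3}.
\]
If instead $\eta_t=\eta_0/\sqrt t$ and $\E\,\LDB(\theta_t)\le B$ for all $t$, then $M_T\le(2B/\eta_0+\beta\eta_0G^2/\sqrt2)/\sqrt T$.
\end{theorem}

The first bound gives~\cite[Theorem~3]{yu}. The proof there assumes a bounded expected loss and bounds $\E\|g_t\|^2$ by a multiple of it, so our assumptions are met. The second bound shows that the same hypotheses give DB the same rate as FM when the same schedule is used.

\subsection{Necessity of the Correction}
The constant in~\eqref{eq:claim} already fails for exact gradients. Take a path with two edges, carrying flows $1+\sqrt{2+\sin3\theta}$ and $1$, and let $\rho$ be concentrated on the middle state. The log-flows are Lipschitz, $\LFM=2+\sin3\theta$, and $G=3$. For $\theta_1=0$ and $\eta_0=T=1$, inequality~\eqref{eq:claim} reads $9\le13/2$.

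For stochastic gradients the rate itself fails. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[The Logarithm Is Necessary]\label{thm:lower}
There are a five-state flow network, a distribution $\rho$, smooth log-flows $W_\theta$ with $\theta\in\R^4$, a point $\theta_1$ and a constant $c>0$ with these properties.
\begin{enumerate}
\item[(i)] $W_\theta$ and $\nabla\LFM$ are globally Lipschitz, and every $\nabla r_s^2$ is globally bounded.
\item[(ii)] Run SGD with $\eta_t=1/\sqrt t$ and $g_t=\nabla r_{s_t}^2(\theta_t)$, for independent $s_t\sim\rho$. On every run, and for every $T=2^{2^j}$ with $j\ge3$,
\[
\min_{1\le t\le T}\|\nabla\LFM(\theta_t)\|^2\ge\frac{c\ln T}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

This model meets the hypotheses of both the statement and the proof in~\cite{yu}. Hence Theorem~\ref{thm:fm}(c) has the best possible order under those hypotheses, even if the constant may depend on the model.

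For comparison, Drori and Shamir~\cite{ds} prove lower bounds of order $1/\sqrt T$ for SGD, and Harvey et al.~\cite{harvey} show that a logarithm is necessary for the last iterate on nonsmooth convex problems. Our construction borrows the idea of a stochastic heat engine, in which noise does work on a quadratic well of periodically varying stiffness~\cite{ss}.

\subsection{Sample Complexity}
Theorem~5 of~\cite{yu} asserts that $\mathcal O(|S|L\log(|S|/\delta)/\epsilon^2)$ trajectories of length at most $L$ suffice for total variation error $\epsilon$. It names no learner. We read it as asserting that some learner, given trajectories and their exact rewards, attains this error in the terminal distribution. We read its visitation assumption conditionally on the past. The coupon collector estimate, which is one step of the argument in~\cite{yu}, is then enough.

\begin{proposition}[Coverage Suffices]\label{prop:cover}
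Suppose that each sampled trajectory visits any given state with probability at least $c/|S|$, conditionally on the earlier trajectories. From $N\ge(|S|/c)\ln(|S|/\delta)$ trajectories and their rewards, one can construct an exact flow with probability at least $1-\delta$. Its terminal distribution is $R/Z$.
\end{proposition}

In this reading the factors $L$ and $\epsilon^{-2}$ are unnecessary, as are Assumptions~2--4 of~\cite{yu}. The proof is in Appendix~\ref{app:sample}.

\section{Limitations and Future Work}
\begin{itemize}
\item \textbf{Changed statement}: Theorem~\ref{thm:fm}(a) adds a hypothesis to~\eqref{eq:claim} and changes its constant. Some added hypothesis is unavoidable, but we do not claim that ours is the weakest.
\item \textbf{Per-state smoothness}: In Theorem~\ref{thm:lower} the Hessian of the mean loss is bounded, while those of the individual $r_s^2$ need not be. We do not know whether bounding them as well removes the logarithm.
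\item \textbf{Scope}: The rates concern stationarity under a fixed $\rho$. Proposition~\ref{prop:cover} concerns a learner that stores trajectories, and says nothing about networks trained by SGD. We do not examine the remaining claims of~\cite{yu}.
\end{itemize}

\section{Conclusion}
With a trainable scale, a bound on the FM gradient is also a bound on the FM loss, and one well-chosen step gives the rate $1/\sqrt T$. Under the original hypotheses alone, the sharp rate is $\log T/\sqrt T$.

\appendix
\section{Proofs of Convergence}\label{app:conv}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Jensen's inequality gives $\E\|\nabla\cL(\theta_t)\|^2\le G^2$. Smoothness gives
\[
\cL(\theta_{t+1})\le\cL(\theta_t)-\eta_t\langle\nabla\cL(\theta_t),g_t\rangle+\tfrac12\beta\eta_t^2\|g_t\|^2 .
\]
Taking expectations, every $\Delta_t$ is finite and
\begin{equation}\label{eq:descent}
\E\|\nabla\cL(\theta_t)\|^2\le\frac{\Delta_t-\Delta_{t+1}}{\eta_t}+\frac{\beta\eta_t}{2}\,\E\|g_t\|^2 .
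\end{equation}
There are at least $T/2$ indices $t\in[m,T]$, and their drops $\Delta_t-\Delta_{t+1}$ total at most $\Delta_m$. One drop is therefore at most $2\Delta_m/T$. Apply~\eqref{eq:descent} at that index, where $\eta_T\le\eta_t\le\eta_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fm}]
For $\eta_t=\eta_0/\sqrt t$, inequality~\eqref{eq:step} gives
\begin{equation}\label{eq:sqrt}
\sqrt T\,M_T\le2\Delta_m/\eta_0+\beta\eta_0G^2/\sqrt2 .
\end{equation}

(a) Replacing $\theta$ by $\theta+cu$ multiplies $r_s+R(s)$ by $e^c$. Differentiating the loss at $c=0$,
\[
\langle u,\nabla\LFM\rangle=\E_\rho\big[2r(r+R)\big]=\E_\rho\big[r^2+(r+R)^2-R^2\big]\ge\LFM-\E_\rho[R^2].
\]
Since $\E\|\nabla\LFM(\theta_m)\|\le G$, we get $\Delta_m\le\|u\|G+\E_\rho[R^2]$. Insert this in~\eqref{eq:sqrt}.

(b) Here $\beta\eta_t\le1$, so~\eqref{eq:descent} yields $\|\nabla\LFM(\theta_t)\|^2\le2(\Delta_t-\Delta_{t+1})/\eta_t$. One of the first $T$ drops is at most $\Delta_1/T$, and $\eta_t\ge\eta_0/\sqrt T$.

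(c) By~\eqref{eq:descent}, $\Delta_{t+1}\le\Delta_t+\beta G^2\eta_t^2/2$. Hence $\Delta_m\le\Delta_1+\beta G^2\eta_0^2(1+\ln T)/2$. Insert this in~\eqref{eq:sqrt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tab}]
Divide each reward equally among the trajectories that end at its state. This gives an exact flow $F^*$, positive on every edge. Thus $r_s=\sum_ea_{se}(F_\theta(e)-F^*(e))$, where $(a_{se})$ is the signed incidence matrix. Put
\[
D(\theta)=\sum_e\big(\theta_e+F^*(e)\exp(-\theta_e)\big).
\]
Up to a constant this is the Itakura--Saito divergence, a choice suggested by the link between reparameterization and mirror descent~\cite{aw}. We have
\[
\langle\nabla D,\nabla r_s^2\rangle=\sum_e\Big(1-\frac{F^*(e)}{F_\theta(e)}\Big)\,2r_sa_{se}F_\theta(e)=2r_s^2 .
\]
The set $\mathcal K=\{D\le D(\theta_1)\}$ is compact and convex. Choose $G,J>0$ with $\|\nabla r_s^2\|\le G$ and $2\|\nabla r_s\|\le J$ on $\mathcal K$ for all $s$. Let $H$ bound $\|\nabla^2D\|$ within distance $1$ of $\mathcal K$, and set $\bar\eta=\min\{1/G,\,4/(HJ^2)\}$. If $\theta_t\in\mathcal K$, the step has length at most $1$, and
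\[
D(\theta_{t+1})\le D(\theta_t)-\eta_t\big(2-\eta_tHJ^2/2\big)\,r_{s_t}(\theta_t)^2\le D(\theta_t).
\]
So all iterates, and the segments between them, lie in $\mathcal K$. Take $\beta$ to bound $\|\nabla^2\LFM\|$ on $\mathcal K$. The gradients are unbiased by construction, and $u=(1,\dots,1)$ satisfies Assumption~\ref{as:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:db}]
For the first schedule, \eqref{eq:descent} and $\sum_tt^{-4/3}\le4$ give $\Delta_m\le\Delta_1+2\beta G^2\eta_0^2$. Insert this in~\eqref{eq:step} and use $\eta_m/2\le\eta_0T^{-1/3}$. For the second schedule, insert $\Delta_m\le B$ in~\eqref{eq:step}.
\end{proof}

\section{Proof of Necessity}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\theta=(x,y,w)\in\R\times\R^2\times\R$. Noise will raise a function $q(x,y)$ by order $\ln t$. This gain lets $w$ descend a long slope $-k(w)$ while the total loss stays bounded below. We first define the iterates, and then build a flow network on which SGD produces them. All implied constants are independent of $t$ and $T$.

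\medskip\noindent\textbf{Step 1: the function raised by noise.}
For $v>0$ let
\[
A(v)=\frac{4+\cos v}{5},\qquad P(v)=\frac{20(2+\sin v)}{v},\qquad
V(v)=\int_1^v\Big(\frac{A(z)P'(z)}2-\frac1{8z}\Big)dz .
\]
On $v\ge1/16$ we have $V',V''=\mathcal O(1/v)$ and
\[
\tfrac12A(v)P'(v)=\frac{1+8\cos v+\cos2v}{v}+\mathcal O(v^{-2}).
\]
The oscillating terms have bounded integrals, so $V(v)=\frac78\ln v+\mathcal O(1)$.

Choose a smooth $\kappa$ with $\kappa(z)=z$ for $z\le61$ and $\kappa$ constant for $z\ge64$. Choose a smooth $\chi$ equal to $0$ for $x\le1/4$ and to $1$ for $x\ge1/2$. Define $q=0$ for $x\le1/4$, and otherwise
\[
q(x,y)=\chi(x)\bigg[\frac{A(x^2)}2\Big(\frac{\kappa(x^2\|y\|^2)}{x^2}-P(x^2)\Big)+V(x^2)\bigg].
\]
The gradient and Hessian of $q$ are bounded. Indeed, the first term in brackets is $x^{-2}U(x^2,xy)$, where
\[
U(v,z)=\tfrac12A(v)\big(\kappa(\|z\|^2)-20(2+\sin v)\big).
\]
The function $U$ and its first two derivatives are bounded, and derivatives involving $z$ vanish for $\|z\|\ge8$. For $x\ge1/4$, the first and second derivatives of $U(x^2,xy)$ are therefore $\mathcal O(x)$ and $\mathcal O(x^2)$, which the factor $x^{-2}$ offsets. The bounds on $V'$ and $V''$ handle $V(x^2)$. Finally, the bracket is bounded where $\chi$ varies.

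If $x\ge1$ and $\|y\|^2=P(x^2)$, then $x^2\|y\|^2\le60$, so both cutoffs are inactive nearby. At such points
\begin{equation}\label{eq:surface}
q=V(x^2),\qquad \partial_xq=-\frac1{4x},\qquad \nabla_yq=A(x^2)\,y .
\end{equation}

\medskip\noindent\textbf{Step 2: bounded noise keeps the iterates on this surface.}
Set $x_1=1$, $x_{t+1}=x_t+\eta_t/(4x_t)$ and $v_t=x_t^2$. Then
\[
\eta_t/2\le v_{t+1}-v_t\le9\eta_t/16 .
\]
Since $\sqrt{t+1}-\sqrt t\le\eta_t/2$, we get $v_t\ge\sqrt t$, and hence $P(v_t)\le60\eta_t$. On $[1,\infty)$ we have $|(\ln P)'|\le2$ and $3/5\le A\le1$. Therefore
\[
(1-\eta_tA(v_t))^2\le e^{-6\eta_t/5}\le e^{-9\eta_t/8}\le\frac{P(v_{t+1})}{P(v_t)}\le e^{9\eta_t/8}\le1+3\eta_t .
\]
We may thus define $\sigma_t\ge0$ by
\[
\eta_t^2\sigma_t^2=P(v_{t+1})-(1-\eta_tA(v_t))^2P(v_t).
\]
The right side is at most $5\eta_tP(v_t)\le300\eta_t^2$, so $\sigma_t\le18$.

Fix $y_1$ with $\|y_1\|^2=P(1)$. Let $n(y)$ be $y/\|y\|$ rotated by a right angle, and put
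\[
y_{t+1}=(1-\eta_tA(v_t))\,y_t\mp\eta_t\sigma_t\,n(y_t).
\]
By Pythagoras, $\|y_t\|^2=P(v_t)$ for every $t$ and every choice of signs. So~\eqref{eq:surface} applies at each iterate, and
\begin{equation}\label{eq:gain}
q(x_t,y_t)=V(v_t)\ge\tfrac7{16}\ln t-\mathcal O(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the slope.}
For $j\ge3$ let $T_j=2^{2^j}$, $\lambda_j=\ln T_j$ and $\ell_j=T_j^{1/4}\lambda_j^{1/2}$. Define
\[
k(w)=\frac1{42}\sum_{j\ge3}\lambda_j\arctan(w/\ell_j).
\]
From one index to the next, $\lambda_j$ doubles and $\lambda_j/\ell_j$ at least halves. Also $\lambda_3/\ell_3<1$ and $\lambda_j\le4\ln\ell_j$. Hence $k$ is smooth, $0<k'\le1$, and $k''$ is bounded. Moreover $k$ is concave on $[0,\infty)$ and $k(0)=0$.

Let $w\ge3$. The terms of the sum with $\ell_j\le w$ total at most $4\pi\ln w$, since $\arctan\le\pi/2$. If $\ell$ is the first $\ell_j$ above $w$, the other terms total at most $8w(\ln\ell)/\ell\le8\ln w$, since $\arctan z\le z$. As $4\pi+8<21$, we obtain $k(w)\le\frac12\ln w$.

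Set $w_1=0$ and $w_{t+1}=w_t+\eta_tk'(w_t)$. Then $0\le w_t\le3\sqrt t$, so
\begin{equation}\label{eq:cost}
k(w_t)\le\tfrac14\ln(9t).
\end{equation}
Concavity gives $wk'(w)\le k(w)$ for $w\ge0$, whence $w_{t+1}^2-w_t^2\le2\eta_tk(w_t)+\eta_t^2$. Summing, there is a constant $K$ with $w_t^2\le K\sqrt{T_j}\ln T_j=K\ell_j^2$ for all $j\ge3$ and $t\le T_j$. Keeping only the $j$th term of $k'$,
\begin{equation}\label{eq:slope}
k'(w_t)^2\ge\Big(\frac{\lambda_j}{42(1+K)\ell_j}\Big)^2=\frac{c\ln T_j}{\sqrt{T_j}}\quad\text{for }t\le T_j,\qquad c=\frac1{42^2(1+K)^2}.
\end{equation}

\medskip\noindent\textbf{Step 4: the loss and the noise.}
Let $\mathcal P$ be the set of all points $(x_t,y_t,w_t)$, over all times and signs. By~\eqref{eq:gain} and~\eqref{eq:cost}, there is a constant $b$ with $b+q-k\ge4$ on $\mathcal P$. Take a smooth nondecreasing $\varphi$ with $\varphi(z)=2$ for $z\le1$ and $\varphi(z)=z$ for $z\ge3$. Then
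\[
f(x,y,w)=\varphi\big(b+q(x,y)-k(w)\big)
\]
is at least $2$ and has bounded gradient and Hessian. On $\mathcal P$,
\begin{equation}\label{eq:gradf}
\nabla f=\Big(-\frac1{4x_t},\ A(v_t)\,y_t,\ -k'(w_t)\Big).
\end{equation}

Each time contributes finitely many points to $\mathcal P$, and $x_t$ increases strictly to infinity. So $\mathcal P$ is locally finite, and each $p\in\mathcal P$ determines its time $t$. Put $\xi_p=(0,\sigma_tn(y_t),0)$. Choose disjoint balls centered at the points $p$, with radii $\delta_p\le1/18$. Let $\psi:\R^4\to[0,1]$ be smooth, supported in the unit ball and equal to $1$ near $0$. Define
\[
h(\theta)=\sum_{p\in\mathcal P}\psi\Big(\frac{\theta-p}{\delta_p}\Big)\langle\xi_p,\theta-p\rangle .
\]
Then $h$ is smooth, $|h|\le1$, $\|\nabla h\|\le18(1+\sup\|\nabla\psi\|)$, and $\nabla h(p)=\xi_p$.

\medskip\noindent\textbf{Step 5: the flow network.}
Take two paths $s_0\to s_\pm\to s'_\pm$ with $R(s'_\pm)=1$, and let $\rho$ be uniform on $\{s_+,s_-\}$. Set
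\[
F_\theta(s_0\to s_\pm)=1+\sqrt{f(\theta)\pm h(\theta)},\qquad F_\theta(s_\pm\to s'_\pm)=1 .
\]
The functions $f\pm h$ are at least $1$ and have bounded gradients, so $W_\theta=\ln F_\theta$ is smooth and Lipschitz. The terminal residuals are constant, $r_{s_\pm}^2=f\pm h$, and $\LFM=f$. This proves~(i).

The stochastic gradient is $\nabla f\pm\nabla h$. By~\eqref{eq:gradf} and induction, SGD from $\theta_1=(1,y_1,0)$ follows the recursions of Steps~2 and~3. Hence $\|\nabla\LFM(\theta_t)\|\ge k'(w_t)$ on every run, and~\eqref{eq:slope} proves~(ii).
\end{proof}

\section{Proof of Sample Complexity}\label{app:sample}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Some state is missed with probability at most $|S|(1-c/|S|)^N\le\delta$. Otherwise, for each terminal state $s$, send $R(s)$ units along one observed trajectory ending at $s$. The sum $F$ of these path flows is exact. Let $F(s)$ be the flow through $s$, so that $F(s_0)=Z$. Wherever $F(s)>0$, move from $s$ to $s'$ with probability $F(s\to s')/F(s)$. By induction in topological order, this policy visits each state $s$ with probability $F(s)/Z$. At a terminal state this equals $R(s)/Z$.
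\end{proof}

\end{document}
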